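\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\until}{\mathbin{\mathsf{U}}}

\title{Temporal Logic Control of Partially Observable Discrete Time
Stochastic Hybrid Systems with a Singly Exponential Information State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that sees a stochastic system only through noisy measurements needs a statistic that summarizes them. For finite horizon safety, Lesser and Oishi showed that one unnormalized conditional density is enough, and gave a dynamic program over it. We extend this result to every specification in linear temporal logic, over an infinite horizon, for arbitrary Borel transition and observation kernels. Adjoining a deterministic automaton to the state can require doubly exponentially many components, and the resulting posterior need not be sufficient. We instead count the paths of an unambiguous automaton. For a formula with $n$ temporal subformulas, this gives an information state of at most $2(2^n+1)$ measures. The optimal probability is the largest solution, below an explicit norm, of a dynamic programming equation, and deterministic functions of time and this state are $\epsilon$-optimal. With three times as many components, every policy can be matched with no loss. In both cases the update follows a schedule that depends on the policy being matched. Value iteration converges if the transition laws are totally bounded in total variation, the input set is compact, and the sensor is continuous in the input in total variation. Finally, some formulas and systems require $2^{n-1}-1$ coordinates of any continuously differentiable statistic for optimal control, so the order $2^n$ is sharp for such statistics.
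\end{abstract}

\section{Introduction}

Requirements on a stochastic hybrid system often go beyond remaining safe until a fixed time. A room may have to be warmed again and again, every request may have to be answered, or a vehicle may have to settle in a lane for good. Linear temporal logic (LTL) expresses such requirements, and the control problem is to satisfy a given formula with the largest possible probability.

With perfect state information, safety and reach-avoid probabilities are given by the dynamic programming (DP) recursions of \citet{abate} and \citet{summers}. \citet{tkachev} treat richer specifications by adjoining a deterministic automaton to the state. For repeated visits to a set, the value in a Borel model has a largest fixed point description, due to \citet{dubins}. \citet{kiefer19,kiefer20} showed that on countable state spaces such objectives cannot always be approached by Markov policies, but that a clock and one extra bit suffice.

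With partial information, \citet{ding} solved the finite horizon safety problem by adjoining a binary variable, which makes the cost additive. \citet{lesser14}, building on \citet{james}, kept the cost multiplicative. Their main result is that an unnormalized density of the paths that are still safe is a sufficient statistic, and that a DP recursion over it solves the original problem. Approximations of this recursion appear in \citet{lesser17}, and infinite horizon additive costs on Borel spaces are treated by \citet{feinberg}. Work on general temporal objectives has concentrated on finite models. There the basic questions are undecidable \citep{madani,baier08}, almost sure satisfaction by finite memory policies is decidable \citep{chatterjee}, and \citet{zhou} give a sound synthesis method based on beliefs and limit-deterministic automata. We know of no earlier exact sufficient statistic and DP equation for LTL in a partially observed Borel model.

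Two obstacles stand in the way of the additive approach. A deterministic automaton for a formula can be doubly exponentially large \citep{alur,kupferman}, and the posterior then has that many components. Moreover, the posterior does not record progress toward an infinite horizon goal. In Section~\ref{persist}, every policy based on time and the posterior fails almost surely, although success with probability $1/2$ is possible.

We keep the cost multiplicative, and replace the indicator of the safe set by the transition matrix of an \emph{unambiguous} automaton. Such automata are only singly exponential, and they are an established tool for Markov chains without control \citep{couvreur,baier23}. Their state is a guess about the future, so it cannot be adjoined to the system and filtered. We filter the number of paths that lead to each guess, and measure the result in a norm that never adds incompatible guesses. Progress is recorded by marking paths, as in the breakpoint construction of \citet{miyano}. The option of discarding unmarked paths appears, for finite fully observed models, in \citet{hahn}. Our fixed point equation is modeled on that of \citet{dubins}, and we simplify policies by the marginal matching argument of \citet{derman}.

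The contributions are 1) an exact DP equation for every LTL or $\omega$-regular specification and every Borel model, over an information state whose size is linear in that of an unambiguous automaton, 2) a proof that every policy is matched by a deterministic function of time and such a state, updated on a schedule that depends on the policy, 3) convergence of value iteration under compactness and continuity assumptions in total variation, and 4) a lower bound for continuously differentiable statistics that matches the size of ours up to a constant factor. To our knowledge the singly exponential size is new even for finite models. The results are structural, and do not give an algorithm in general.

Section~\ref{model} describes the model. Section~\ref{problem} constructs the statistic, states the theorems, and compares them with the additive formulation. Section~\ref{cases} contains examples, and Section~\ref{conc} concludes. Proofs are collected in the Appendix.

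\section{Discrete Time Stochastic Hybrid Systems}\label{model}

By a Borel space we mean a nonempty Borel subset of a complete separable metric space.

\begin{defn}
A discrete time stochastic hybrid system (DTSHS) consists of
\begin{enumerate}
\item a state space $\cS=X\times\mathcal{Q}$, with $X$ a Borel subset of a Euclidean space and $\mathcal{Q}$ a finite set of modes;
\item a Borel space $\cU$ of inputs;
\item a Borel stochastic kernel $\tau(ds'\mid s,u)$, the law of $s_{k+1}$ given $s_k=s$ and $u_k=u$.
\end{enumerate}
\end{defn}

The proofs use only that $\cS$ is a Borel space. The kernel need not have a density or be continuous, and $\cU$ need not be compact.

\subsection{Partially Observable DTSHS}

The observation $y_{k+1}$ lies in a Borel space $\cY$ and is drawn from a Borel kernel $G(dy\mid s_{k+1},u_k)$. This covers perfect observation, no observation, and the sensor of \citet{lesser14},
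\begin{equation}\label{sensor}
y_k^x=h(x_k,u_{k-1})+v_k,\qquad y_k^q\sim Q_{q_k,\cdot}(u_{k-1}),
\end{equation}
in which $v_k$ has a positive density $\phi$. We write
\[
P(ds',dy\mid s,u)=\tau(ds'\mid s,u)\,G(dy\mid s',u).
\]
The information vector is $i_k=(u_0,y_1,\dots,u_{k-1},y_k)$. A policy $\pi$ is a sequence of Borel kernels $\pi_k(du\mid i_k)$, so randomization is allowed. With an initial law $\rho$ it induces a measure $\Pb^\pi_\rho$ on infinite trajectories. We write $\Pb^\pi_s$ when $\rho=\delta_s$.

\section{Temporal Logic Control Problem}\label{problem}

\subsection{Cost Function}

Fix finitely many Borel subsets of $\cS$, called propositions. The label $\ell(s)$ lists those that contain $s$, and takes values in a finite alphabet $\Sigma$. A trajectory produces the word $w=w_0w_1\cdots$ with $w_k=\ell(s_k)$. This word is not observed. We write $w_{\ge k}$ for its suffix from time $k$.

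LTL formulas are built from propositions by Boolean connectives and two temporal operators. The formula $\mathsf{X}\psi$ holds at time $k$ if $\psi$ holds at time $k+1$. The formula $\psi_1\until\psi_2$ holds at time $k$ if $\psi_2$ holds at some time $k'\ge k$ and $\psi_1$ holds at times $k,\dots,k'-1$. As usual, $\Diamond\psi=\mathrm{true}\until\psi$ and $\Box\psi=\neg\Diamond\neg\psi$. A \emph{temporal subformula} is one of the form $\mathsf{X}\psi$ or $\psi_1\until\psi_2$. The language of a formula is the set of words in which it holds at time $0$.

An \emph{automaton} has a finite state set $Z$, initial states $I\subseteq Z$, transitions $\Delta\subseteq Z\times\Sigma\times Z$, and acceptance sets $F_1,\dots,F_\kappa\subseteq\Delta$, where $\kappa\ge1$. We set $F_{j+\kappa}=F_j$. A \emph{path} on a finite or infinite word $w$ is a sequence of states with $(z_k,w_k,z_{k+1})\in\Delta$. An infinite path is \emph{accepting} if it uses each $F_j$ infinitely often. Let $L_z$ be the set of words with an accepting path from $z$, and let $L=\bigcup_{z\in I}L_z$. These sets are $\omega$-regular, and hence Borel.

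The automaton is \emph{unambiguous} if every word has at most one accepting path from $I$. Every $\omega$-regular language has such an automaton \citep{carton}. For LTL, the tableau construction of \citet{vardi} gives the following bound.

\begin{lem}\label{tableau}
The language of an LTL formula with $n$ distinct temporal subformulas has an unambiguous automaton with $|Z|\le2^n+1$.
\end{lem}

From now on the automaton is unambiguous and $L\neq\emptyset$. We delete all states that lie on no accepting path from $I$. Then each $L_z$ is nonempty, and each word has at most one accepting path from any given $z$. The cost function is
\[
r_L(\pi)=\Pb^\pi_\rho[w\in L].
\]

\begin{defn}[Problem Statement]
Given a DTSHS, a sensor $G$, an initial law $\rho$ and a language $L$,
\begin{enumerate}
\item characterize $\sup_\pi r_L(\pi)$ by dynamic programming;
\item find a small, recursively updated statistic to which policies can be restricted without loss.
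\end{enumerate}
\end{defn}

\subsection{Sufficient Statistic}

For an infinite word $w$, let $A(w)=\{z:w\in L_z\}$, and let $\cA$ be the finite family of all these sets. A path on a finite word $v$ that ends in $A(w)$ extends to an accepting path on $vw$. Unambiguity therefore gives
\begin{equation}\label{unique}
\#\{\text{paths on $v$ from $z$ to $A(w)$}\}=\one_{A(vw)}(z),
\qquad
\#\{\text{paths on $v$ from $I$ to $A(w)$}\}\le1.
\end{equation}

For $a\in\Sigma$, let $M(a)$ be the $0$--$1$ matrix with $M(a)_{zz'}=1$ exactly when $(z,a,z')\in\Delta$. Products of these matrices count paths.

We also count paths that carry a \emph{mark} from a finite set $B$. A \emph{marking rule} uses the old mark of a path and its next transition either to assign a new mark or to delete the path. Such a rule is described by $0$--$1$ matrices $M'(a)$ indexed by $Z\times B$. Unmarked counting is the case $|B|=1$. For a row vector $c\in\R^{Z\times B}$ and $A\in\cA$, put
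\[
c(A)=\sum_{z\in A}\sum_{b\in B}c_{z,b},\qquad
|c|_*=\max_{A\in\cA}\sum_{z\in A}\sum_{b\in B}|c_{z,b}|.
\]
This is a norm, because every state belongs to some $A\in\cA$. Applying \eqref{unique} with $v=a$ shows that, for every marking rule,
\begin{equation}\label{contract}
|cM'(a)|_*\le|c|_*.
\end{equation}
If a vector measure $\sigma$ has density $f$ with respect to a measure $\nu$, we set $\|\sigma\|=\int|f|_*\,d\nu$. This does not depend on $\nu$.

Let $\cM$ be the Borel space of finite nonnegative measures on $\cS$. An \emph{information state} is a row vector $\sigma\in\cM^{Z\times B}$. Its update under the rule $M'$ is defined by the factorization
\begin{equation}\label{update}
\int_{\cS}\sigma(ds)\,M'(\ell(s))\,P(ds',dy\mid s,u)
=T_{u,y}[\sigma](ds')\,\lambda(dy\mid\sigma,u),
\end{equation}
where $\lambda$ is a Borel stochastic kernel and $T$ is Borel in $(\sigma,u,y)$.

Such a factorization always exists. Normalize the left side to a probability measure on $(Z\times B\times\cS)\times\cY$ and disintegrate it over $\cY$ \citep[Proposition~7.27]{bertsekas}. Where the left side vanishes, take $T=0$. We fix one factorization for each rule, and the results hold for any choice.

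If $G(dy\mid s,u)=g(y\mid s,u)\lambda(dy)$ for a fixed probability measure $\lambda$ and a Borel function $g$, one may take the linear operator
\begin{equation}\label{linear}
T_{u,y}[\sigma](ds')=g(y\mid s',u)\int_{\cS}\sigma(ds)\,M'(\ell(s))\,\tau(ds'\mid s,u).
\end{equation}
For the sensor \eqref{sensor}, with $\lambda$ the product of $\phi$ and the uniform law on $\mathcal{Q}$, this is the operator of \citet{lesser14} with a matrix in place of the indicator of the safe set.

Given $\sigma_0$, a policy, and a rule $M_k$ for each step, let $\Pb^\dag$ be the law of the process
\[
u_k\sim\pi_k(\cdot\mid i_k),\qquad y_{k+1}\sim\lambda(\cdot\mid\sigma_k,u_k),\qquad
\sigma_{k+1}=T_{u_k,y_{k+1}}[\sigma_k],
\]
where $(T,\lambda)$ belongs to $M_k$. The rule $M_k$ may be chosen from a finite list by a Borel function of $i_k$. Then $\sigma_k$ is a Borel function of $i_k$, which the controller can compute recursively. Below, $\langle\sigma,g\rangle=\sum_{z,b}\int g_{z,b}\,d\sigma_{z,b}$.

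\begin{lem}\label{filter}
Let $\sigma_0=f\rho$, with $\rho$ a probability measure and $f\ge0$ a bounded Borel row vector. Define the weighted path count $C_k=f(s_0)M_0(w_0)\cdots M_{k-1}(w_{k-1})$. For every nonnegative Borel column vector $g$,
\begin{equation}\label{identity}
\E^\pi_\rho[C_k\,g(s_k,i_k)]=\E^\dag\langle\sigma_k,g(\cdot,i_k)\rangle.
\end{equation}
For every event $E$ determined by $i_k$,
\begin{equation}\label{guess}
\E^\dag\big[\one_E\|\sigma_k\|\big]=\sup_{\hat A}\E^\pi_\rho\big[\one_E\,C_k(\hat A)\big].
\end{equation}
Here $\hat A$ ranges over the $\cA$-valued Borel functions of $s_k,s_{k+1},\dots$ and of all inputs and observations. Formula \eqref{guess} also holds when $\sigma_k$ and $C_k$ are restricted to a subset of the marks.
\end{lem}

We call such an $\hat A$ a \emph{guess at time $k$}. One guess is the true set $A(w_{\ge k})$. Thus the norm of $\sigma_k$, which is known at time $k$, accounts for guesses that use the entire future. The lemma compares $\Pb^\dag$ and $\Pb^\pi_\rho$ only through the finite histories $i_k$. The two laws of the infinite observation sequence may be mutually singular.

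\subsection{Equivalence to a Perfect State Information Problem}

For an unmarked state $\sigma\in\cM^Z$, define
\[
R(\sigma,\pi)=\sum_{z\in Z}\int\Pb^\pi_s[w\in L_z]\,\sigma_z(ds),\qquad
V^*(\sigma)=\sup_\pi R(\sigma,\pi).
\]
The languages $L_z$ with $z\in I$ are disjoint, so $\sup_\pi r_L(\pi)=V^*(\one_I\rho)$. The one step DP operator for the rule $M$ is
\begin{equation}\label{H}
(HV)(\sigma)=\sup_{u\in\cU}\int V(T_{u,y}[\sigma])\,\lambda(dy\mid\sigma,u).
\end{equation}

This operator ignores the acceptance sets, so it cannot determine $V^*$ in general. We therefore give a path the mark $1$ once it has used $F_j$, and the mark $0$ until then. Let $M_{F_j}(a)$ be the part of $M(a)$ formed by transitions in $F_j$. The corresponding rule acts on pairs $(\sigma^0,\sigma^1)$ through
\[
M^{[j]}(a)=\begin{bmatrix}M(a)-M_{F_j}(a)&M_{F_j}(a)\\0&M(a)\end{bmatrix}.
\]
A \emph{reset} replaces $(\sigma^0,\sigma^1)$ by $(\sigma^1,0)$. It deletes the paths with mark $0$ and clears the other marks. A step with $M^{[j]}$ followed by a reset is again a marking rule, and we use the same kernel $\lambda$ for it.

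Let $H_j$ be the operator \eqref{H} for the rule $M^{[j]}$. For a function $V$ on $\cM^Z$, put $\widehat V(\sigma^0,\sigma^1)=V(\sigma^1)$ and
\begin{equation}\label{Gamma}
(\Gamma V)(\sigma)=\min_{1\le j\le\kappa}\ \sup_{N\ge1}\ (H_j^N\widehat V)(\sigma,0).
\end{equation}
Each $H_j^N\widehat V$ is an ordinary $N$ step DP recursion with terminal payoff $\widehat V$.

A function $V$ is upper semianalytic if every set $\{V>t\}$ is analytic. In particular, Borel functions are upper semianalytic. Let $\cV$ be the class of upper semianalytic functions on $\cM^Z$ with $0\le V(\sigma)\le\|\sigma\|$.

The first theorem gives the DP equation, and the second shows that the information state is sufficient for control. Neither needs any assumption beyond Section~\ref{model}.

\begin{thm}\label{DP}
The operators $H$ and $\Gamma$ map $\cV$ into itself, and $V^*\in\cV$. Moreover:
\begin{enumerate}
\item[(a)] $V^*=HV^*$.
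\item[(b)] $V^*$ is the largest solution in $\cV$ of $V=\Gamma V$. In fact, every $V\in\cV$ with $V\le\Gamma V$ satisfies $V\le V^*$.
\item[(c)] If $F_j=\Delta$ for all $j$, and a Borel map $\mu$ attains the supremum in $(HV^*)(\sigma)$ for every $\sigma$, then the policy $u_k=\mu(\sigma_k)$, with unmarked $\sigma_k$ and $\sigma_0=\one_I\rho$, is optimal.
\end{enumerate}
\end{thm}

\begin{thm}\label{equiv}
Let $\pi$ be any policy.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there are times $0=n_0<n_1<\cdots$ and Borel maps $\mu_k$ such that the policy $\pi'$ given by $u_k=\mu_k(\sigma_k)$ satisfies $r_L(\pi')\ge r_L(\pi)-\epsilon$. Here $\sigma_k$ has $2|Z|$ components. It starts at $(\one_I\rho,0)$, is updated by $M^{[j]}$ for $n_{j-1}\le k<n_j$, and is reset at each time $n_j$, $j\ge1$.
\item[(b)] There are a nonrandom sequence of marking rules with six marks, and Borel maps $\mu_k$, such that the policy $\pi'$ given by $u_k=\mu_k(\sigma_k)$ satisfies $r_L(\pi')\ge r_L(\pi)$. Here $\sigma_k$ has $6|Z|$ components.
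\end{enumerate}
In particular, $\epsilon$-optimal policies of the form (a) always exist. If any optimal policy exists, then one of the form (b) does.
\end{thm}

For a formula with $n$ temporal subformulas, the two information states have at most $2(2^n+1)$ and $6(2^n+1)$ components. The marks cannot be dispensed with. For $\Box\Diamond p$, with its one-state automaton and perfect observation, the normalized unmarked state is $\delta_{s_k}$. Functions of time and this state are Markov policies, which need not be $\epsilon$-optimal \citep{kiefer19}.

When there is enough process noise, $V^*$ is the limit of value iteration. Let $\cS_0$ be the set of states whose label occurs on some transition of the automaton.

\begin{thm}\label{VI}
Suppose that
\begin{enumerate}
\item[(i)] the set $\{\tau(\cdot\mid s,u):s\in\cS_0,\ u\in\cU\}$ is totally bounded in total variation;
\item[(ii)] $\cU$ is compact, and $u\mapsto G(\cdot\mid s,u)$ is continuous in total variation for each $s$.
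\end{enumerate}
Then the iterates $V_0=\|\cdot\|$, $V_{m+1}=\Gamma V_m$ decrease to $V^*$, uniformly on $\{\|\sigma\|\le1\}$.
\end{thm}

Translation is continuous in $L^1$. Hence (i) holds for dynamics $x_{k+1}=f(s_k,u_k,q_{k+1})+\xi_k$ whenever the i.i.d.\ noise $\xi_k$ has a density and the Borel drift $f$ is bounded for $s_k\in\cS_0$. Condition (ii) holds whenever $\cU$ is finite. For compact $\cU$, it holds for the sensor \eqref{sensor} if $h$ and $Q$ are continuous in $u$.

\subsection{Relationship to Safety and to the Additive Cost Formulation}

Remaining in a set $K$ at times $0,\dots,N$ is described by an automaton with states $0,\dots,N+1$. It starts at $0$, moves from $k$ to $k+1$ on a safe letter, and loops at $N+1$ on every letter. All transitions are accepting. At time $k\le N$, only component $k$ of the unmarked state \eqref{linear} is nonzero, and it is the information state of \citet{lesser14}. At time $N$ its value is $\langle\sigma,\one_K\rangle$. Theorem~\ref{DP}(a) is then their recursion, and Theorem~\ref{DP}(c) gives the optimality of its maximizers for the partially observed problem.

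That paper also deduces the existence of a maximizer from boundedness and compactness of $\cU$. This step needs a further assumption. If $\cU=[0,1]$ and the safe mode is retained with probability $u$ for $u<1$, and with probability $0$ for $u=1$, then no policy is optimal for $N=1$. For this reason the last assertion of Theorem~\ref{equiv} is conditional.

For safety, \citet{lesser14} found the multiplicative and additive formulations to be equivalent. For general formulas their sizes differ exponentially. Consider the following variant of the formulas used by \citet{alur}:
\[
\varphi_n=\Diamond\Big(p\wedge\bigwedge_{j=1}^{n-1}(a_j\leftrightarrow\Diamond b_j)\Big),\qquad n\ge2.
\]
It has $n$ temporal subformulas. Part (a) below is the standard counting argument, included for comparison.

\begin{thm}\label{lower}
Let $n\ge2$ and $k=2^{n-1}$.
\begin{enumerate}
\item[(a)] Every complete deterministic automaton for $\varphi_n$ (B\"uchi, parity, Rabin or Muller) has at least $2^{2^{n-1}}$ states.
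\item[(b)] There is a finite DTSHS with two inputs, an observed mode and a scalar Gaussian measurement $y^x$, in which $s_k$ is nonrandom and $\varphi_n$ has an optimal policy, with the following property. Suppose $\eta:\R^k\to\R^d$ is continuously differentiable, and under some optimal policy $u_{k+1}$ is a Borel function of $\eta(y^x_1,\dots,y^x_k)$ and $y_{k+1}$. Then $d\ge2^{n-1}-1$.
\end{enumerate}
\end{thm}

In this system, the state $\sigma_k$ of Theorem~\ref{equiv}(b), computed by \eqref{linear} with a Gaussian reference density, consists of at most $6(2^n+1)$ numbers that depend smoothly on the measurements. Its size is therefore optimal up to a constant factor. Some regularity of $\eta$ is needed in any such bound, since a Borel isomorphism encodes a whole history in one real number.

\section{Case Studies and Computational Issues}\label{cases}

\subsection{Temperature Regulation}

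Consider the heating benchmark used by \citet{lesser14}. It has affine dynamics in each mode, Gaussian process and measurement noise, and finitely many inputs. Let $K$ be the bounded set of acceptable states, and let $W\subseteq K$ be the set in which a given room is warm. We require $\Box K\wedge\Box\Diamond W$.

The automaton has one state. It loops on the labels of states in $K$, and the loop is accepting for those in $W$. The information state is a pair of measures, with
\begin{align*}
\sigma^0_{k+1}(ds')&=g(y_{k+1}\mid s',u_k)\int_{K\setminus W}\tau(ds'\mid s,u_k)\,\sigma^0_k(ds),\\
\sigma^1_{k+1}(ds')&=g(y_{k+1}\mid s',u_k)\int_K\tau(ds'\mid s,u_k)\,(\one_W\sigma^0_k+\sigma^1_k)(ds).
\end{align*}
The norm is the total mass. Since $\cS_0=K$ is bounded, Theorem~\ref{VI} applies, and the optimal probability is $\lim_m V_m(\rho)$.

\subsection{Persistent Tracking}\label{persist}

A hidden bit $x$ is initially uniform, and the system repeats a cycle of four steps. First, $x$ is flipped or not according to a fair coin, which is stored in the mode and shown to the controller. Second, the coin is erased from the mode. Third, the controller guesses $x$, and a wrong guess leads to an unobserved error mode. Fourth, the error is erased. Let $p$ hold outside the error mode, and require $\Diamond\Box p$.

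Whenever a guess is due, the posterior of $x$ is uniform and the mode is the same. Adjoining the usual deterministic automaton, which remembers the last letter, adds nothing. A policy based on time and the posterior therefore makes guesses that are independent of the hidden bit. The successive values of that bit are independent and uniform, so the policy errs infinitely often almost surely.

In contrast, guessing the parity of the number of flips is always correct when $x_0=0$, and so succeeds with probability $1/2$. By Theorem~\ref{equiv}(b), a function of time and the marked information state does at least as well.

\subsection{Computational Challenges}

Condition (i) of Theorem~\ref{VI} cannot simply be omitted. Consider an observed counter that the controller may increase for as long as it likes. After the controller stops, the counter decreases to zero and stays there. Let $p$ hold only while it decreases. Then $\Box\Diamond p$ has probability $0$ under every policy. Any finite number of visits to $p$ can be arranged, however, so $V_m=1$ at the initial state for every $m$. Theorems~\ref{DP} and \ref{equiv} still apply.

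Theorem~\ref{VI} provides no stopping rule for the iteration or for the supremum over $N$ in \eqref{Gamma}. No general algorithm is possible, since even reachability probabilities of finite partially observed models cannot be approximated algorithmically \citep{madani}. The results do give bounds from both sides. Every $V\in\cV$ with $V\le\Gamma V$ is a lower bound on $V^*$, and every iterate $V_m$ is an upper bound.

\section{Conclusion}\label{conc}

The multiplicative approach to partially observed safety extends to all $\omega$-regular specifications and all Borel models. Path counts of an unambiguous automaton, with a fixed number of marks, give an exact DP equation and a statistic that is sufficient for control when combined with a clock and a suitable schedule. For LTL the statistic has $O(2^n)$ components. This is optimal in the worst case among continuously differentiable statistics, whereas a deterministic automaton can need $2^{2^{n-1}}$ states. It remains to identify classes of hybrid systems in which the reset times and the rate of value iteration can be bounded explicitly.

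\section{Appendix}

We use two standard facts about Borel spaces.
\begin{enumerate}
\item[(F1)] Nonnegative upper semianalytic functions are universally measurable. They are closed under countable suprema and infima, composition with Borel maps, integration against Borel kernels, and supremum over one variable. If such a supremum is finite, then for each $\epsilon>0$ a universally measurable selector comes within $\epsilon$ of it everywhere \citep[Lemma~7.30 and Propositions~7.47, 7.48, 7.50]{bertsekas}.
\item[(F2)] A Borel kernel can be realized as a Borel function of its argument and an independent uniform variable \citep[Lemma~3.22]{kallenberg}. Use one such variable for each step of a policy. By Fubini's theorem, some fixed values of these variables give a deterministic policy whose payoff $R(\sigma,\cdot)$ is at least as large. If the original kernels depend only on $\sigma_k$, so do the resulting maps.
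\end{enumerate}

\subsection{Proof of Lemma \ref{tableau}}
\begin{proof}
Use one bit for each temporal subformula. The bit for $\mathsf{X}\psi$ stands for the present truth of $\psi$, and the bit for $\psi_1\until\psi_2$ stands for its own present truth.

Given a letter $a$ and the next bit vector $z'$, evaluate all subformulas from the inside out. Propositions are read from $a$. The formula $\mathsf{X}\psi$ receives its bit in $z'$. The formula $\psi_1\until\psi_2$ is true if $\psi_2$ is, or if both $\psi_1$ and its own bit in $z'$ are. These values determine a present bit vector $z$, and we put $(z,a,z')$ in $\Delta$. Add a single initial state $\iota$, with a transition $(\iota,a,z')$ whenever the whole formula evaluates to true. For each subformula $\psi_1\until\psi_2$, form an acceptance set from the transitions on which it is false or $\psi_2$ is true. If there is no such subformula, take $F_1=\Delta$.

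On any word, the true bit vectors form an accepting path. Conversely, along an accepting path all evaluated values are the true ones, by induction on subformulas. Only $\psi_1\until\psi_2$ needs an argument. If it holds, backward induction from its witness shows that it evaluates to true. If it fails but evaluates to true, then $\psi_2$ is false and the same situation occurs at the next step, and hence forever. This contradicts acceptance. So there is exactly one accepting path from $\iota$ if the formula holds, and none otherwise.
\end{proof}

\subsection{Proof of Lemma \ref{filter}}
\begin{proof}
Identity \eqref{identity} is clear for $k=0$. Given $g$ at time $k+1$, put
\[
g'(s,i_k)=M_k(\ell(s))\int\pi_k(du\mid i_k)\int P(ds',dy\mid s,u)\,g(s',i_k,u,y).
\]
Conditioning on $(s_0,\dots,s_k,i_k)$ gives $\E^\pi_\rho[C_{k+1}g]=\E^\pi_\rho[C_kg']$. By induction this is $\E^\dag\langle\sigma_k,g'\rangle$, and by \eqref{update} it equals $\E^\dag\langle\sigma_{k+1},g\rangle$.

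Let $\hat A$ be a guess at time $k$. The conditional law of the future given $(s_0,\dots,s_k,i_k)$ depends only on $(s_k,i_k)$. Hence the conditional probability that $z\in\hat A$ is a Borel function $g_z(s_k,i_k)$. The vector $g$ is a convex combination of indicators of members of $\cA$. Taking $g_{z,b}=g_z$ in \eqref{identity}, we obtain
\[
\E^\pi_\rho[\one_EC_k(\hat A)]=\E^\dag[\one_E\langle\sigma_k,g\rangle]\le\E^\dag[\one_E\|\sigma_k\|].
\]

For the converse, take successively finer finite partitions $\mathcal{P}_l$ that generate the Borel sets of $\cS$. By martingale convergence, $\sum_{D\in\mathcal{P}_l}|\sigma(D)|_*$ increases to $\|\sigma\|$. In particular, the norm is Borel. On the event $s_k\in D\in\mathcal{P}_l$, let $\hat A_l$ be the first member of $\cA$, in a fixed order, that attains $|\sigma_k(D)|_*$. By \eqref{identity},
\[
\E^\pi_\rho[\one_EC_k(\hat A_l)]=\E^\dag\Big[\one_E\sum_{D\in\mathcal{P}_l}|\sigma_k(D)|_*\Big].
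\]
Letting $l\to\infty$ proves \eqref{guess}. To restrict to a subset of marks, set the other components of $g$ to zero throughout.
\end{proof}

\subsection{Proof of Theorem \ref{DP}}
\begin{proof}
Every information state can be written as $f\rho$ with $f$ bounded. Formula \eqref{guess} with $k=1$, together with \eqref{contract}, gives
\begin{equation}\label{super}
\int\|T_{u,y}[\sigma]\|\,\lambda(dy\mid\sigma,u)\le\|\sigma\|
\end{equation}
for every rule. By this and (F1), $H$ and $\Gamma$ map $\cV$ into itself. Both operators are monotone.

\emph{Step 1: $V^*\in\cV$.} For $\sigma=f\rho$,
\begin{equation}\label{Rform}
R(\sigma,\pi)=\E^\pi_\rho\Big[\sum_{z\in A(w)}f_z(s_0)\Big]\le\|\sigma\|.
\end{equation}
To prove measurability we parametrize enough policies. Give $\cU$ a complete separable metric with the same Borel sets, and fix a countable dense subset. For each $k$, fix a countable algebra that generates the Borel sets of information vectors $i_k$. Let $e_{k,1},e_{k,2},\dots$ list the finitely valued maps into the dense subset whose level sets lie in this algebra. For $\theta\in\mathbb{N}^{\mathbb{N}\times\mathbb{N}}$, let $\pi^\theta$ choose $u_k=\lim_l e_{k,\theta(k,l)}(i_k)$ where the limit exists, and a fixed input elsewhere. This choice is jointly Borel in $(\theta,i_k)$, so $(\sigma,\theta)\mapsto R(\sigma,\pi^\theta)$ is Borel.

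By (F2), deterministic policies suffice in the definition of $V^*(\sigma)$. Each map of such a policy $\pi$ is, $\Pb^\pi_\rho$-almost surely, a limit of maps $e_{k,l}$. For the corresponding $\theta$, induction on time gives $\Pb^{\pi^\theta}_\rho=\Pb^\pi_\rho$. Thus $V^*(\sigma)=\sup_\theta R(\sigma,\pi^\theta)$, which is upper semianalytic by (F1).

\emph{Step 2: part (a).} Let $\pi[i_k]$ be the continuation of $\pi$ after $i_k$. By \eqref{unique} and \eqref{identity} for the unmarked rule,
\[
R(\sigma,\pi)=\E^\pi_\rho[C_1(A(w_{\ge1}))]=\E^\dag R(\sigma_1,\pi[i_1]).
\]
Hence $V^*\le HV^*$. Conversely, fix $\sigma$, $u$ and $\epsilon>0$. By (F1) there is a universally measurable $\theta(y)$ with $R(T_{u,y}[\sigma],\pi^{\theta(y)})\ge V^*(T_{u,y}[\sigma])-\epsilon$. Change it on a $\lambda(\cdot\mid\sigma,u)$-null set to make it Borel. Applying the displayed identity to the policy that uses $u$ and then $\pi^{\theta(y_1)}$ gives $V^*\ge HV^*-\epsilon$.

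\emph{Step 3: $V^*\le\Gamma V^*$.} Fix $\sigma$, $\pi$ and $j$. Start from $(\sigma,0)$ and use $M^{[j]}$ for $N$ steps. By the definition of $H_j$ and by \eqref{identity},
\[
(H_j^N\widehat{V^*})(\sigma,0)\ge\E^\dag V^*(\sigma_N^1)\ge\E^\dag R(\sigma^1_N,\pi[i_N])
=\E^\pi_\rho[C^1_N(A(w_{\ge N}))],
\]
where the superscript denotes the part with mark $1$. The last expression equals
\[
\sum_z\int\Pb^\pi_s\big[w\in L_z,\text{ and its accepting path from $z$ uses $F_j$ before time $N$}\big]\,\sigma_z(ds).
\]
This increases to $R(\sigma,\pi)$ as $N\to\infty$. Since $\pi$ and $j$ were arbitrary, $V^*\le\Gamma V^*$.

\emph{Step 4: if $V\in\cV$ and $V\le\Gamma V$, then $V\le V^*$.} Fix $\sigma=f\rho$ and $\epsilon>0$. We build a policy in rounds $j=1,2,\dots$, starting from $(\sigma,0)$. If round $j$ starts at $(\sigma',0)$, let $N\ge1$ be the least integer with
\[
(H_j^N\widehat V)(\sigma',0)>V(\sigma')-\epsilon2^{-j}.
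\]
The round lasts $N$ steps and uses the rule $M^{[j]}$. When $l$ steps remain, the input comes within $\epsilon2^{-j}/N$ of the supremum that defines $H_j^l\widehat V$. The round ends with a reset.

By (F1), these countably many choices can be made universally measurable. Replace each by a Borel function that agrees with it almost everywhere for the $\Pb^\dag$-law of its argument. This leaves $\Pb^\dag$ unchanged and gives a Borel policy $\pi$. The end $t_j$ of round $j$ is finite on every observation sequence, and $\{t_j=k\}$ is determined by $i_k$.

Round $j$ lowers the $\Pb^\dag$-expectation of $V$ by at most $2\epsilon2^{-j}$. Summing \eqref{guess} over the events $\{t_j=k\}$, we get
\[
V(\sigma)-2\epsilon\le\E^\dag V(\sigma^0_{t_j})\le\E^\dag\|\sigma_{t_j}\|\le\E^\pi_\rho|C_{t_j}|_*.
\]
Let $E_{z,j}$ be the event that some path from $z$ on $w_0\cdots w_{t_j-1}$ uses $F_l$ during round $l$, for every $l\le j$. By \eqref{unique}, at most one path from $z$ ends in any given member of $\cA$. Therefore
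\[
|C_{t_j}|_*\le\sum_zf_z(s_0)\one_{E_{z,j}}.
\]
The events $E_{z,j}$ decrease in $j$. On their intersection, K\"onig's lemma gives an infinite path from $z$ that uses $F_l$ in round $l$ for every $l$. This path is accepting, so $w\in L_z$. Bounded convergence and \eqref{Rform} now give $V(\sigma)-2\epsilon\le R(\sigma,\pi)\le V^*(\sigma)$.

\emph{Step 5: parts (b) and (c).} By Step 3 and monotonicity, $\Gamma V^*\le\Gamma(\Gamma V^*)$. Step 4 then gives $\Gamma V^*\le V^*$, which completes (b).

Under the policy in (c), part (a), \eqref{guess} and \eqref{unique} give
\[
V^*(\one_I\rho)=\E^\dag V^*(\sigma_k)\le\E^\dag\|\sigma_k\|
\le\Pb^\pi_\rho[\text{there is a path from $I$ on }w_0\cdots w_{k-1}].
\]
Every infinite path is accepting in this case. By K\"onig's lemma, the right side decreases to $r_L(\pi)$.
\end{proof}

\subsection{Proof of Theorem \ref{equiv}}
\begin{proof}
\emph{Matching marginals.} Fix a nonrandom sequence of marking rules, and start from $\one_I\rho$ with a fixed initial mark. Let $\bar\pi_k(du\mid\sigma)$ be a Borel version of the conditional law of $u_k$ given $\sigma_k=\sigma$, under the measure $\Pb^\dag$ associated with $\pi$. Let $\bar\pi$ be the policy that draws $u_k$ from $\bar\pi_k(\cdot\mid\sigma_k)$.

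Under $\Pb^\dag$, the law of $\sigma_{k+1}$ given the past and $u_k$ depends only on $(\sigma_k,u_k)$. By induction, each $\sigma_k$ has the same $\Pb^\dag$-law for $\bar\pi$ as for $\pi$. By (F2), it is enough to prove both inequalities with $\bar\pi$ in place of $\pi'$. The event $\{w\in L\}$ is not a function of any one $\sigma_k$, so the task is to choose marks whose marginals force acceptance.

\emph{Blocks.} Put $r=r_L(\pi)$. When $w\in L$, call its accepting path from $I$ the \emph{true path}. Block $j$ consists of the steps $n_{j-1}\le k<n_j$. A path \emph{passes} block $j$ if it uses $F_j$ there, and \emph{fails} it otherwise. The true path uses $F_j$ after time $n_{j-1}$. So we can choose the times $n_j$ successively such that
\begin{equation}\label{blocks}
\Pb^\pi_\rho[w\in L\text{ and the true path fails block }j]\le\epsilon2^{-j}.
\end{equation}

\emph{Part (a).} With the rules in the statement, $C_{n_j}$ counts the paths from $I$ that pass blocks $1,\dots,j$. Use the guess $A(w_{\ge n_j})$ in \eqref{guess}. By \eqref{blocks}, $\E^\dag\|\sigma_{n_j}\|\ge r-\epsilon$ for $\pi$, and hence for $\bar\pi$. By \eqref{unique}, $C_{n_j}(A)\le1$ for all $A\in\cA$. Applying \eqref{guess} to $\bar\pi$ therefore gives
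\[
\Pb^{\bar\pi}_\rho[\text{some path from $I$ passes blocks }1,\dots,j]\ge r-\epsilon.
\]
These events decrease in $j$, and by K\"onig's lemma their intersection is contained in $\{w\in L\}$. Thus $r_L(\bar\pi)\ge r-\epsilon$.

\emph{Part (b): stages.} Take $\epsilon=1$ in \eqref{blocks}. We group the blocks into stages. Stage $h\ge1$ consists of the blocks $j_{h-1}<j\le j_h$, where $j_0=0$ and $j_1=1$, and it ends at time $t_h=n_{j_h}$. A path passes a stage if it passes all its blocks. The indices $j_h$ will be strictly increasing, so $j_{h-1}\ge h-1$ and
\begin{equation}\label{stages}
\Pb^\pi_\rho[w\in L\text{ and the true path fails stage }h]\le2^{1-h}.
\end{equation}

Let $h\ge2$, and suppose $j_1,\dots,j_{h-1}$ have been chosen. Let $E_h$ be the event that \emph{some} path from $I$ of length $t_h$ fails stage $h-1$ and passes stage $h$. As the candidate value of $j_h$ grows, these events decrease. On their intersection, K\"onig's lemma gives an infinite path from $I$ that fails stage $h-1$ and passes all later blocks. It is accepting, so by unambiguity it is the true path. By \eqref{stages}, the intersection has probability at most $2^{2-h}$. We may therefore fix $j_h>j_{h-1}$ with
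\[
\Pb^\pi_\rho[E_h]\le2^{3-h}.
\]

\emph{Part (b): marks.} No path is deleted. The mark of a path has two entries, which refer to the block and stage of its last transition. The first entry says whether it passed the preceding stage, and is ``yes'' during stage $1$. The second entry is \emph{failed} if it failed an earlier block of the present stage. Otherwise the second entry is \emph{done} or \emph{pending}, according to whether it has already used the acceptance set of the present block within that block. There are six marks. The new mark is determined by the time, the old mark and the new transition.

At time $t_h$, let the superscript $+$ restrict to the marks with second entry \emph{done}. These belong to the paths that pass stage $h$. Let the superscript $-$ restrict to the mark (no, \emph{done}), which belongs to the paths that pass stage $h$ but fail stage $h-1$. Apply \eqref{guess} to $\pi$. The guess $A(w_{\ge t_h})$ and \eqref{stages} give the first bound below, and the inequality $C^-_{t_h}(A)\le\one_{E_h}$ gives the second:
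\begin{equation}\label{twobounds}
\E^\dag\|\sigma^+_{t_h}\|\ge r-2^{1-h},\qquad\E^\dag\|\sigma^-_{t_h}\|\le2^{3-h}\qquad(h\ge2).
\end{equation}
Each bound involves a single time, so both also hold for $\bar\pi$.

\emph{Part (b): acceptance.} We now work under $\Pb^{\bar\pi}_\rho$. Fix $1\le l<m$. By \eqref{guess} and \eqref{twobounds}, there is a guess $\hat A$ at time $t_m$ with
\[
\E^{\bar\pi}_\rho[C^+_{t_m}(\hat A)]\ge r-2^{2-m}.
\]
By \eqref{unique}, there is at most one path $\gamma$ from $I$ to $\hat A$ on $w_0\cdots w_{t_m-1}$. So, with probability at least $r-2^{2-m}$, the path $\gamma$ exists and passes stage $m$.

For $l<h\le m$, let $\hat A_h$ be the set of states from which $\hat A$ can be reached on $w_{t_h}\cdots w_{t_m-1}$. By \eqref{unique}, $\hat A_h\in\cA$. It depends on no state of the system before time $t_h$, so it is a guess at time $t_h$. If $\gamma$ exists, fails stage $h-1$ and passes stage $h$, then $C^-_{t_h}(\hat A_h)=1$. By \eqref{guess} and \eqref{twobounds}, this has probability at most $2^{3-h}$.

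If $\gamma$ passes stage $m$ but not all of the stages $l,\dots,m$, then it fails stage $h-1$ and passes stage $h$ for some $h$ with $l<h\le m$. Consequently,
\[
\Pb^{\bar\pi}_\rho[\text{some path from $I$ passes stages }l,\dots,m]\ge r-2^{2-m}-2^{3-l}.
\]
These events decrease in $m$, and by K\"onig's lemma their intersection is contained in $\{w\in L\}$. Hence $r_L(\bar\pi)\ge r-2^{3-l}$ for every $l$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{VI}}
\begin{proof}
By Theorem~\ref{DP} and monotonicity, $V^*\le V_{m+1}\le V_m$. Let $V_\infty=\lim_mV_m\in\cV$.

We first show that the iterates are Lipschitz. Let $V$ be positively homogeneous and $c$-Lipschitz for $\|\cdot\|$. For a nonnegative vector measure $\Lambda(ds,dy)=\Lambda_y(ds)\lambda(dy)$, write
\[
V[\Lambda]=\int V(\Lambda_y)\,\lambda(dy).
\]
By homogeneity and almost everywhere uniqueness of disintegration, this does not depend on the factorization. Factor $\Lambda$ and $\Lambda'$ through the disintegration of one probability measure that dominates both. This gives
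\begin{equation}\label{lip}
|V[\Lambda]-V[\Lambda']|\le c\int\|\Lambda_y-\Lambda'_y\|\,\lambda(dy)=c\|\Lambda-\Lambda'\|.
\end{equation}
By \eqref{contract}, the left side of \eqref{update} is a linear function of $\sigma$ of norm at most $1$. So $H_j$ and $\Gamma$ preserve positive homogeneity together with the $1$-Lipschitz property. All $V_m$, and also $V_\infty$, have both properties.

Let $\mathcal{K}$ be the closed convex hull, in total variation, of the zero measure and the laws in (i). It is compact, as is the closed convex hull of any totally bounded subset of a Banach space. On $\mathcal{K}^Z\times\cU$ define
\[
d_m(\nu,u)=(V_m-V_\infty)\big[\nu(ds')G(dy\mid s',u)\big].
\]
These functions are continuous, by \eqref{lip}, condition (ii) and dominated convergence. They decrease to $0$ pointwise, again by dominated convergence. By Dini's theorem, $\delta_m=\max d_m\to0$.

Consider the left side of \eqref{update} for the rule $M^{[j]}$. Its part with mark $1$ has the form $\nu(ds')G(dy\mid s',u)$. Each $\nu_z$ is a mixture of the laws in (i), with total weight at most $\|\sigma\|$ by \eqref{contract}. So $\nu\in\|\sigma\|\mathcal{K}^Z$, and homogeneity gives
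\[
H_j\widehat V_m\le H_j\widehat V_\infty+\delta_m\|\cdot\|.
\]
By \eqref{super}, further applications of $H_j$ do not enlarge the last term. The same inequality therefore holds for every power $H_j^N$, and
\[
V_\infty\le V_{m+1}=\Gamma V_m\le\Gamma V_\infty+\delta_m\|\cdot\|.
\]
Thus $V_\infty\le\Gamma V_\infty$, and Theorem~\ref{DP}(b) gives $V_\infty=V^*$. The last display now reads $V^*\le V_{m+1}\le V^*+\delta_m\|\cdot\|$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Write $a$ and $b$ for the vectors of truth values of the propositions $a_j$ and $b_j$. Propositions that are not mentioned are false.

(a) For $E\subseteq\{0,1\}^{n-1}$, let $v_E$ be a finite word with one letter for each $c\in E$, in which $p$ holds and $a=c$. Let $w^c$ be the constant infinite word with $b=c$. Then $v_Ew^c$ satisfies $\varphi_n$ exactly when $c\in E$. So the $2^{2^{n-1}}$ words $v_E$ lead to distinct states.

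(b) Let $D=k-1$, and list $\{0,1\}^{n-1}$ as $c_0,\dots,c_D$. Let $\beta_0,\dots,\beta_D$ be fair bits and let $J$ be uniform on $\{1,\dots,D\}$, all independent. The continuous state lies in $\{0,1\}$, and $p$ holds when $x=1$. The measurement is $y^x=x+v$, with $v$ standard normal. The observed mode counts time up to $k+2$. Each random variable is drawn when it is first needed.
\begin{itemize}
\item At times $0$ and $k$, $x=0$.
\item At time $t=1,\dots,D$, $x=\beta_t$ and $a=c_t$.
\item At time $k+1$, $x=\beta_0$ and $a=c_0$, and the mode shows $J$.
\item The input $u_{k+1}$ selects an index $t\in\{0,J\}$. From time $k+2$ on, $x=0$ and $b=c_t$. No other input has any effect.
\end{itemize}

The formula holds exactly when the selected bit $\beta_t$ is $1$. The posterior probability that a bit is $1$ is the same strictly increasing function of its measurement for every bit. Hence a policy is optimal exactly when, almost surely, it selects $J$ if $y^x_J>y^x_{k+1}$ and selects $0$ otherwise.

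Suppose such a decision uses $\mathbf{y}=(y_1^x,\dots,y_k^x)$ only through $\eta(\mathbf{y})$. By Fubini's theorem, for almost every $\mathbf{y}$ and each $t\in\{1,\dots,D\}$, the decision for $J=t$ is almost everywhere a threshold function of $y^x_{k+1}$ with threshold $y^x_t$. Thus $\eta(\mathbf{y})$ determines $(y^x_1,\dots,y^x_D)$ on a set of full Lebesgue measure.

Let $e\le d$ be the largest rank of the derivative of $\eta$. This rank is attained on an open set. By the constant rank theorem, there are local $C^1$ coordinates $(\alpha,\zeta)$, ranging over a box in $\R^e\times\R^{k-e}$, in which $\eta$ depends only on $\alpha$. For almost every $\alpha$, the vector $(y_1^x,\dots,y_D^x)$ is then almost everywhere constant in $\zeta$. By continuity, it is independent of $\zeta$ throughout the box. Its derivative has rank $D$, so $D\le e\le d$.
\end{proof}

\end{document}
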